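# On the Variance Collapse of MMD-Descent with Fewer Particles than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-descent moves $n$ particles in $\mathbb R^d$ by gradient descent on their maximum mean discrepancy (MMD) to a target. Ba et al. (2019) found that, unlike Stein variational gradient descent, it recovers the dimension-averaged variance of a unit Gaussian when $n<d$. We show that this accuracy does not extend to individual directions of anisotropic targets.

Take a 1-strongly log-concave target and a Gaussian kernel with squared bandwidth of order $d$. Let $n\le d$ be proportional to $d$, and let the $n$-th covariance eigenvalue be bounded below. Consider the span of all eigenvectors whose eigenvalues are at least a constant below the $n$-th. Every MMD minimizer has total variance $O(1)$ on this subspace, although the target can have variance of order $d$ there. Every local minimizer either collapses on it or overestimates the total variance. For a standard Gaussian prior and a likelihood with negative definite log-Hessian on $r$ directions, the collapse is exact at every local minimizer and every bandwidth, provided $n\le d-r+1$.

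Conversely, for well-conditioned strongly log-concave targets and large $d$, minimizers with $Cd$ particles keep a constant fraction of the variance in every direction. The threshold for collapse therefore has order $d$. For fourth moments of certain isotropic targets, minimizers need $\Omega(d^2)$ particles.

## 1. Introduction

Stein variational gradient descent (SVGD) (Liu and Wang, 2016) approximates a distribution by a deterministic particle system, and it underestimates variances in high dimensions (Zhuo et al., 2018). Ba et al. (2019, 2022) traced this to a noisy driving force that is evaluated repeatedly on the same particles. Their point of comparison was MMD-descent, which has the same repulsion but integrates the driving force exactly. For a unit Gaussian target and $n/d\to\gamma<1$, they derived dimension-averaged variances of $\gamma/(e-1)$ for SVGD and $1$ for MMD-descent, assuming that the converged particles are nearly orthogonal with concentrated norms. This suggests that an exact driving force removes the curse of dimensionality.

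We show that it does not. When $n\le d$, stable configurations of MMD-descent move variance out of the narrow directions of the target and into the wide ones. Averaging over dimensions can hide this transfer, and the unit Gaussian has no narrow directions. In a posterior, however, the narrow directions are those that the data inform. We first prove exact collapse for several standard families of targets. We then give a quantitative version for all strongly log-concave targets, with a Gaussian kernel of squared bandwidth $\Theta(d)$, and a converse of matching order for well-conditioned ones. None of the results assumes near-orthogonality of the particles.

## 2. Connecting MMD-Descent and Principal Subspaces

Let $p$ be the target, and let $q$ be the empirical measure of $X=(x_1,\dots,x_n)$, where $n\ge2$. Write
$$\mu(x)=\mathbb E_{y\sim p}k(x,y),\qquad \hat\mu(x)=\mathbb E_{y\sim q}k(x,y).$$
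Unless stated otherwise, $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ with a fixed bandwidth $\sigma$. MMD-descent is gradient descent on
$$\mathcal E(X)=\frac1n\sum_{i<j}k(x_i,x_j)-\sum_i\mu(x_i)=\frac n2\,\mathrm{MMD}^2(q,p)+\text{const}.$$
Its update direction is
$$\Delta_i=-\nabla_{x_i}\mathcal E=\underbrace{\nabla\mu(x_i)}_{\text{driving force}}\ \underbrace{-\ \nabla\hat\mu(x_i)}_{\text{repulsive force}}. \tag{1}$$

**Definition 1 (Stability)** *A configuration is $\eta$-stable if $\frac1n\sum_i|\Delta_i|^2\le\eta^2d$ and $\nabla^2\mathcal E\succeq-\eta I$. It is* stable *if this holds with $\eta=0$, and* nearly stable *if it holds with $\eta=d^{-3}$.*

Every local minimizer is stable. From almost every initialization, MMD-descent with a small step either converges to a stable configuration or has a diverging second moment (Proposition 6).

Let $\Sigma$ be the target covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\hat\Sigma$ be the covariance of $q$. The dimension-averaged variances are
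$$\bar\lambda=\operatorname{tr}\Sigma/d,\qquad \bar v=\operatorname{tr}\hat\Sigma/d.$$

**MMD-descent vs. independent samples.** Any $n\le d$ points have a singular covariance. For independent samples this does little harm, because the null space is random. For a Gaussian target, the variance in any prescribed direction is estimated with relative error $O(n^{-1/2})$, whatever the dimension. Does MMD-descent share this property?

It does not, for the following reason. When $n\le d$, there is a spare direction orthogonal to all differences $x_i-x_j$. The spread of the particles along any other direction can be rotated into the spare one without changing a single pairwise distance, so the repulsion offers no resistance. The driving force favors this rotation whenever the target is wider in the spare direction. A stable configuration must therefore vacate the narrow directions.

## 3. Understanding the Pitfall of MMD-Descent

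**Exact Collapse.** Call $k$ a *mixture kernel* if
$$k(x,y)=\int e^{-|x-y|^2/2h}\,\pi(dh)$$
for a probability measure $\pi$ on $(0,\infty)$ with $\int h^{-2}\pi(dh)<\infty$. Gaussian and inverse multiquadric kernels of every bandwidth are examples.

**Proposition 2** *Let $k$ be a mixture kernel and let $X$ be stable.*

*(a) Let $p(x)\propto\exp(-|x|^2/2-U(\Pi x))$, where $\Pi$ is an orthogonal projection of rank $r$, and $U$ is $C^2$ with positive definite Hessian on the range of $\Pi$. Suppose that $k$ is Gaussian or that $p$ is symmetric about some point. If $n\le d-r+1$, then*
$$\Pi x_1=\dots=\Pi x_n.$$

*(b) Let $p=\mathcal N(0,\Sigma)$ and $n\le d$. Every particle is orthogonal to every eigenvector of $\Sigma$ with eigenvalue less than $\lambda_n$.*

*(c) Let $p$ be the law of $(\sqrt{T_a}Z_a)_{a\le d}$. Here the $Z_a$ are standard Gaussian, the $T_a>0$ are non-constant, and all these variables are independent. Then all particles vanish outside a common set of at most $\binom n2$ coordinates.*

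Part (a) covers linear, logistic and Poisson regression with a standard Gaussian prior, where $r$ is the rank of the design. All particles then make the same prediction at every input in the span of the training inputs.

Part (b) shows that the unit Gaussian is a degenerate test. An arbitrarily small perturbation of its covariance forces $d-n$ prescribed marginal variances to be exactly zero.

Part (c) includes products of Laplace, logistic or Student distributions, so whitening the target is not a remedy. Stronger repulsion is not one either. All three parts remain true if the repulsive energy is replaced by any $C^2$ function of the squared pairwise distances.

For $r=1$, the range $n\le d$ in part (a) is optimal. With $n\ge d+1$ and a sufficiently wide Gaussian kernel, minimizers do not collapse (Proposition 7).

**Collapse for General Log-concave Targets.** We now drop all product structure and use the bandwidth scaling of Ba et al. (2019).

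**Assumption A1.** The target is $p\propto e^{-V}$, with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\succeq I$. The kernel is Gaussian, with $d/B\le\sigma^2\le Bd$ for a constant $B\ge1$.

Under A1, the constants $c,C>0$ depend only on $B$, and $d$ is sufficiently large in terms of $B$.

**Proposition 3** *Assume A1 and $n\le d$. For $\delta>0$, let $P_\delta$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda_n-\delta$.*

*(a) Every nearly stable configuration satisfies*
$$\bar v\ge\bar\lambda-\frac Cn,\qquad \frac1d\operatorname{tr}(P_\delta\hat\Sigma)\le\frac C{\delta^2}\Big(\frac1n+(\bar v-\bar\lambda)_+\Big).$$

*(b) If $n\ge d/B$ and $\lambda_n\ge1/B$, then every global minimizer of the MMD satisfies*
$$\operatorname{tr}(P_\delta\hat\Sigma)\le C/\delta^2 .$$
*Without these two conditions, the same bound holds for every nearly stable configuration whose particles lie within $\sqrt{Bd}$ of the target mean.*

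The first inequality in (a) extends one half of the finding of Ba et al. to all strongly log-concave targets: the *averaged* variance does not collapse. The second shows that whenever this average is accurate and $n$ is large, the variance on the range of $P_\delta$ does collapse.

For example, suppose that half of the eigenvalues exceed $0.9$, the other half lie in $[0.7,0.8]$, and $n=d/2$. The target has total variance at least $0.35d$ on the narrow half. The best possible $n$ particles have total variance $O(1)$ there.

**The Threshold Has Order $d$.** A small MMD controls a kernel-weighted covariance up to error $O(d\cdot\mathrm{MMD})$; see (3). At the Monte Carlo level $\mathrm{MMD}\approx n^{-1/2}$, this rules out collapse in every direction only when $n\gg d^2$. Stability improves the bound by a factor $\sqrt d$.

**Proposition 4** *Assume A1 and $\bar\lambda\ge1/B$. For any $n$, every nearly stable configuration satisfies*
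$$\hat\Sigma\succeq e^{-\operatorname{tr}\Sigma/2\sigma^2}\,\Sigma-C\Big(\sqrt d\,\mathrm{MMD}(q,p)+\frac dn+\frac{\log^2d}{\sqrt d}\Big)I .$$

Global minimizers have $\mathrm{MMD}^2\le1/n$. Hence, if $\Sigma\succeq I/B$ and $n\ge Cd$, they satisfy $\hat\Sigma\succeq c\Sigma$. Together with Proposition 3, this shows that $\Theta(d)$ particles are necessary and sufficient to exclude collapse of minimizers over this class of targets. This is the same order at which the variance formula of Ba et al. for SVGD stops vanishing.

**Beyond the Second Moment.** Higher moments need more particles, even when $\Sigma$ is a multiple of the identity.

**Proposition 5** *Let $p$ have i.i.d. coordinates $\sqrt TZ$, where $Z$ is standard Gaussian and $T\in(0,B]$ is independent and non-constant. Let $k$ be Gaussian with $d/B\le\sigma^2\le Bd$. There are $c,C>0$, depending only on $B$ and the law of $T$, such that for $d\ge C$ and $n\ge Cd$, every global minimizer satisfies*
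$$\frac1{nd}\sum_{i,a}x_{ia}^4\ge c\,\frac{d^2}n .$$

The true fourth moment is the constant $3\mathbb ET^2$. For $d\ll n\ll d^2$, the estimate from optimal particles diverges even after averaging over dimensions.

**Limitations.** We do not exclude that the iterates of MMD-descent escape to infinity. Proposition 4 is one-sided, and we do not know whether its exponential factor can be removed. Proposition 5 concerns global minimizers only, and we prove no matching upper bound for it.

## Appendix A. Additional Information

### A.1. Background

**The Gaussian kernel.** Put $h=\sigma^2$, $s(x)=|x|^2/2h$ and $w=e^{-s}$, so that
$$k(x,y)=w(x)w(y)e^{x\cdot y/h}.$$
A subscript $i$ denotes evaluation at $x_i$, and $k_{ij}=k(x_i,x_j)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Then $|f(x)|\le\|f\|_{\mathcal H}$, and
$$\varepsilon:=\mathrm{MMD}(q,p)=\|\hat\mu-\mu\|_{\mathcal H}.$$
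Independent samples have $\mathbb E\varepsilon^2\le1/n$, so global minimizers have $\varepsilon^2\le1/n$. Expanding the exponential gives
$$\varepsilon^2=\sum_{m\ge0}\frac1{m!\,h^m}\big\|\mathbb E_q[w\,x^{\otimes m}]-\mathbb E_p[w\,x^{\otimes m}]\big\|_F^2. \tag{2}$$
In particular, $\hat M=\mathbb E_q[w\,xx^\top]$ and $M=\mathbb E_p[w\,xx^\top]$ satisfy
$$\|\hat M-M\|_F\le\sqrt2\,h\varepsilon. \tag{3}$$

**The Brascamp–Lieb inequality.** For a probability density $e^{-H}$ with $\nabla^2H\succ0$,
$$\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2H)^{-1}\nabla f]$$
(Brascamp and Lieb, 1976). If $\nabla^2H\succeq I$, this gives the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Thus A1 implies $\Sigma\preceq I$.

### A.2. Related Works

**MMD particles.** The closest results are those of Ba et al. (2019, 2022), whose equilibrium formulas concern isotropic Gaussians. Our results are consistent with those formulas, since $P_\delta=0$ when $\Sigma=I$.

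Arbel et al. (2019) study the MMD gradient flow, and Xu et al. (2022) give quantization rates in fixed dimension. Chen et al. (2026) prove that stationary points with vanishing MMD integrate fixed functions in $\mathcal H$ faster than the MMD rate as $n\to\infty$. Logarajah et al. (2026) analyze local minima of weighted MMD in one dimension, and Rosenzweig et al. (2026) treat flows and critical points for energy kernels.

The weak sensitivity of distance kernels in high dimensions is known (Ramdas et al., 2015), and Mak and Joseph (2017) design kernels that emphasize low-dimensional projections. Weak sensitivity allows inaccurate configurations to have small MMD. Our lower bounds show that minimizing the MMD forces specific inaccuracies.

**Principal subspaces and low rank.** Tarpey et al. (1995) proved that optimal $k$-means centers of an elliptical distribution span a principal subspace. Proposition 2(b) is an analogue for all stable MMD configurations, and Proposition 3 needs no ellipticity.

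The spare-direction perturbation adapts the rank-deficiency argument from low-rank semidefinite programming (Burer and Monteiro, 2003; Journée et al., 2010). The count in Proposition 2(c) follows the idea of Barvinok (1995) and Pataki (1998). Optimizing fourth moments over rotations, as in Proposition 5, is familiar from independent component analysis (Comon, 1994).

### A.3. Additional Propositions

**Proposition 6** *Let $k$ be Gaussian.*

*(a) If $p$ has full support, then $\mathcal E$ has a global minimizer.*

*(b) With a constant step size less than $\sigma^2/2$, for Lebesgue-almost every initialization, MMD-descent either converges to a stable configuration or satisfies $\sum_i|x_i|^2\to\infty$.*

**Proof.** (a) Along a subsequence of a minimizing sequence, each particle converges or tends to infinity. Since $k\ge0$ and $\mu$ vanishes at infinity, $\inf\mathcal E$ is at least the energy of the convergent particles alone, with the same factor $1/n$.

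For a unit vector $e$ and any fixed $x$, full support gives
$$\frac{\mu(te)}{k(te,x)}=\frac{\mathbb E_p[w(y)e^{te\cdot(y-x)/h}]}{w(x)}\longrightarrow\infty\qquad(t\to\infty).$$
Any missing particles can therefore be inserted one at a time, each strictly lowering the energy. This would contradict the definition of the infimum, so no particle is missing.

(b) The function $\mathcal E$ is real analytic. Moreover $\|\nabla^2\mathcal E\|\le2/h$, because $\|\nabla_x^2k\|\le1/h$ and $\frac1n\sum_{i<j}|b_i-b_j|^2\le\sum_i|b_i|^2$.

For an analytic function with $\ell$-Lipschitz gradient, gradient descent with step less than $1/\ell$ either tends to infinity in norm or converges to a critical point (Absil et al., 2005). The initializations that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). ∎

Under A1, $\mathcal E$ also has an $O(1)$-Lipschitz Hessian and oscillation at most $n$. Perturbed gradient descent therefore finds a nearly stable configuration in $\mathrm{poly}(n,d)$ iterations with high probability (Jin et al., 2017).

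**Proposition 7** *Fix a target with full support and finite sixth moment, and fix $n\ge d+1$. As $\sigma\to\infty$, global minimizers for the Gaussian kernel satisfy $\hat\Sigma\succeq\Sigma-o(1)I$.*

**Proof.** There are $d$ orthonormal vectors in $\mathbf 1^\perp\subset\mathbb R^n$. Hence some $n$-point empirical measure $q_0$ has the same mean and covariance as $p$. Write
$$k=1-\frac{|x-y|^2}{2h}+\frac{|x-y|^4}{8h^2}+O\Big(\frac{|x-y|^6}{h^3}\Big).$$
Each monomial in the polynomial part has degree at most two in $x$ or in $y$, so it vanishes against $(q_0-p)^{\otimes2}$.

Thus minimizers have $\varepsilon^2=O(h^{-3})$. By (2), their $w$-weighted moments of orders $0,1,2$ converge to the moments of $p$. Since $w\le1$, uniformly over unit vectors $u$,
$$u^\top\hat\Sigma u\ge\min_t\mathbb E_q[w\,(u\cdot x-t)^2]\longrightarrow u^\top\Sigma u.\qquad∎$$

## Appendix B. Proof of Technical Results

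### B.1. The Spare Direction

For a mixture kernel, let $L$ be the graph Laplacian with edge weights
$$\frac1n\int h^{-1}e^{-|x_i-x_j|^2/2h}\,\pi(dh).$$
For the Gaussian kernel these weights are $k_{ij}/(nh)$. The matrix $L$ is symmetric, $L\mathbf 1=0$, and (1) reads
$$\sum_jL_{ij}x_j=\Delta_i-\nabla\mu(x_i). \tag{4}$$

**Lemma 8** *Let $X$ be $\eta$-stable, and let $\xi$ be a unit vector orthogonal to all $x_i-x_j$. For every $b\in\mathbb R^n$,*
$$b^\top Lb\le\sum_ib_i^2\big(\eta-\partial_\xi^2\mu(x_i)\big).$$
*If $n\le d$, such a $\xi$ exists in the span of the top $n$ eigenvectors of $\Sigma$.*

**Proof.** Replace $x_i$ by $x_i+tb_i\xi$. Squared distances increase by $t^2(b_i-b_j)^2$, so the second derivative of $\mathcal E$ at $t=0$ is
$$-b^\top Lb-\sum_ib_i^2\,\partial_\xi^2\mu(x_i).$$
By stability this is at least $-\eta|b|^2$. The last claim holds because the differences span at most $n-1$ dimensions. ∎

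Equation (4) and Lemma 8 also hold for any repulsive energy $\mathcal R$ that is a $C^2$ function of the squared distances. The edge weights are then $-2\,\partial\mathcal R/\partial|x_i-x_j|^2$. The next proof does not use their sign or size.

### B.2. Proof of Proposition 2

Write $\mu=\int\mu_h\,\pi(dh)$, where $\mu_h$ corresponds to the Gaussian kernel with squared bandwidth $h$.

**(a)** Split $x=(u,z)$ along the range and kernel of $\Pi$. Both the target and the Gaussian kernel factorize, so
$$\log\mu_h(u,z)=g_h(u)-\frac{|z|^2}{2(1+h)}.$$
Here $\nabla^2g_h(u)=-I/h+\Gamma/h^2$, where $\Gamma$ is the covariance of the density proportional to
$$\exp\big(-|y|^2/2-U(y)-|y-u|^2/2h\big).$$
Brascamp–Lieb gives $\Gamma\prec\frac h{1+h}I$, and hence $\nabla^2g_h\prec-I/(1+h)$.

The maximizer $u^*$ of $g_h$ is the same for $\pi$-almost every $h$: either $\pi$ is a point mass, or $u^*$ is the center of symmetry. Set
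$$\alpha(x)=\int\frac{\mu_h(x)}{1+h}\,\pi(dh)>0.$$
Then
$$\nabla_z\mu=-\alpha z,\qquad -(u-u^*)\cdot\nabla_u\mu>\alpha|u-u^*|^2\quad\text{for }u\ne u^*. \tag{5}$$

We claim that $L\preceq D:=\operatorname{diag}(\alpha_i)$. By (4), $\sum_jL_{ij}z_j=\alpha_iz_i$. Summing over $i$ gives $\sum_i\alpha_iz_i=0$, so the $z_i$ span at most $n-1\le d-r$ dimensions. There are two cases.

- If they do not span $\ker\Pi$, take a unit $\xi\in\ker\Pi$ orthogonal to all of them. Then $\partial_\xi^2\mu(x_i)=-\alpha_i$, and Lemma 8 proves the claim.
- If they span $\ker\Pi$, then $d-r=n-1$. Their coordinates give $n-1$ independent solutions of $Lb=Db$. Since also $L\mathbf 1=0$, the eigenvalues of $D^{-1/2}LD^{-1/2}$ are $1,\dots,1,0$. The claim follows again.

Apply the claim to each coordinate of $(u_i-u^*)_i$, and use (4):
$$\sum_i\alpha_i|u_i-u^*|^2\ge\sum_{i,j}L_{ij}(u_i-u^*)\cdot(u_j-u^*)=-\sum_i(u_i-u^*)\cdot\nabla_u\mu(x_i).$$
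By (5), every $u_i$ equals $u^*$.

**(b)** Work in an eigenbasis of $\Sigma$, so that $\mu_h(x)\propto\exp(-\sum_ax_a^2/2(h+\lambda_a))$. The function
$$\alpha_\lambda(x)=\int\frac{\mu_h(x)}{h+\lambda}\,\pi(dh)$$
is strictly decreasing in $\lambda$, and $\partial_a\mu=-\alpha_{\lambda_a}x_a$.

Take $\xi$ from Lemma 8 in the span of the top $n$ eigenvectors. Since $\partial_\xi^2\mu_h\ge\mu_h\partial_\xi^2\log\mu_h$, we have $-\partial_\xi^2\mu\le\alpha_{\lambda_n}$. With $b_i=x_{ia}$, equation (4) and Lemma 8 give
$$\sum_i\alpha_{\lambda_a}(x_i)x_{ia}^2=b^\top Lb\le\sum_i\alpha_{\lambda_n}(x_i)x_{ia}^2 .$$
If $\lambda_a<\lambda_n$, this forces $x_{ia}=0$ for all $i$.

**(c)** Let $J$ be the set of coordinates on which some particle is nonzero. If $|J|>\binom n2$, there is a nonzero vector $\beta$ supported on $J$ such that
$$\sum_a\beta_a(x_{ia}-x_{ja})^2=0\qquad\text{for all }i<j.$$
The curve $x_{ia}(t)=\sqrt{1+t\beta_a}\,x_{ia}$ preserves all pairwise distances, and hence the repulsive energy. We have
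$$\mu(x)=\mathbb E_{h,T}\Big[\prod_a(1+T_a/h)^{-1/2}\exp\Big(-\sum_a\frac{x_a^2}{2(h+T_a)}\Big)\Big].$$
The exponent is affine in $t$ along the curve. So the second derivative of $\mu(x_i(t))$ at zero is the expectation of a positive factor times
$$\Big(\sum_a\frac{\beta_ax_{ia}^2}{2(h+T_a)}\Big)^2.$$
It is nonnegative for all $i$. It is positive whenever some $\beta_ax_{ia}\ne0$, because for fixed $h$ the summands are independent and one of them is non-constant.

Thus $\frac{d^2}{dt^2}\mathcal E(X(t))<0$ at $t=0$. This contradicts $\nabla\mathcal E=0$ and $\nabla^2\mathcal E\succeq0$. ∎

### B.3. Proof of Proposition 5

Let $\theta=1/(2(h+T))$. Let $\mathbb E'$ denote expectation after reweighting the law of $T$ by $(1+T/h)^{-1/2}$, and put $\bar\theta=\mathbb E'\theta\le1/2h$. Then
$$\mu(x)=Ae^{-\bar\theta|x|^2+K(x)},\qquad K(x)=\sum_a\chi(x_a^2),\qquad \chi(y)=\log\mathbb E'e^{-(\theta-\bar\theta)y},$$
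where $A=\mu(0)\ge e^{-Bd/2h}\ge c$.

We have $\chi(0)=\chi'(0)=0$, and $\chi''(y)$ is the variance of $\theta$ under an exponential tilt. Also $|\theta(T)-\theta(T')|\asymp|T-T'|/h^2$, so $0\le\chi''\le Ch^{-4}$ everywhere. For $0\le y\le h^2$, the tilted law has density at least $c$ with respect to the law of $T$, so $\chi''\ge ch^{-4}$ there. Therefore
$$c\,h^{-4}\min(y,h^2)^2\le\chi(y)\le Ch^{-4}y^2\qquad(y\ge0). \tag{6}$$

Applying an orthogonal map $O$ to all particles changes $\mathcal E$ only through
$$\Psi(X)=\sum_iAe^{-\bar\theta|x_i|^2}\big(e^{K(x_i)}-1\big).$$
A minimizer satisfies $\Psi(X)\ge\Psi(OX)$. Using $K\le e^K-1\le Ke^K$ and $\mu\le1$, we obtain
$$Ch^{-4}\sum_{i,a}x_{ia}^4\ge\Psi(X)\ge\Psi(OX)\ge A\sum_iw_iK(Ox_i). \tag{7}$$

It remains to choose $O$. Here $M=\kappa I$, with $\kappa=A\,\mathbb E'[Th/(h+T)]\ge c$. By (3), if $n\ge Cd$, every orthogonal projection $Q$ of rank at least $d/2$ satisfies
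$$\mathbb E_q[w|Qx|^2]\ge\frac{\kappa d}2-h\sqrt{\frac{2d}n}\ge\frac{\kappa d}4 .$$
For $a=1,\dots,\lfloor d/2\rfloor$, we can thus successively choose a particle with $w_{i_a}|Q_ax_{i_a}|^2\ge\kappa d/4$, where $Q_a$ projects orthogonally to the earlier choices. These particles are distinct. Each has $se^{-s}\ge c$, and hence $w\ge c$.

The vectors $Q_ax_{i_a}$ are mutually orthogonal. Let $O$ map them to the coordinate axes. Then $(Ox_{i_a})_a^2\ge\kappa d/4$, so by (6) the right side of (7) is at least $cd^3h^{-4}$. Multiplying (7) by $h^4/(nd)$ finishes the proof. ∎

## Appendix C. Proof of Propositions 3 and 4

Assume A1 throughout. Translate so that $\mu$ attains its maximum at the origin. Let $\bar m$ be the mean of $p$. Let $m(x)$ and $\Gamma(x)$ be the mean and covariance of the tilted law $p_x\propto k(x,\cdot)\,p$. Put
$$A=\mu(0),\qquad \Phi=\log\frac{\mu}{Aw},\qquad \bar\Gamma(x)=\int_0^1\Gamma(tx)\,dt,\qquad s_0=\frac{\operatorname{tr}\Sigma}{2h}\le\frac B2 .$$

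### C.1. The Driving Force Is Almost Gaussian

**Lemma 9** *The following hold.*

*(i) $\nabla\mu=\mu\,(m(x)-x)/h$, $\ m(x)=\bar\Gamma(x)x/h$, $\ \nabla^2\Phi=\Gamma/h^2$, and $0\preceq\Gamma\preceq I$.*

*(ii) $Aw\le\mu\le e^{-s/2}$ and $\mu-Aw\le\mu s/h$.*

*(iii) $|\bar m|\le1$, and $\|\Gamma(x)-\Sigma\|+\|\bar\Gamma(x)-\Sigma\|\le C\sqrt{(1+s(x))/d}$.*

*(iv) $e^{-s_0}\le A\le1$ and $\|\mu\|_{\mathcal H}^2\le e^{-2s_0}+C/d$.*

**Proof.** We have $Ae^{\Phi(x)}=\mathbb E_p[w(y)e^{x\cdot y/h}]$. Differentiating gives $\nabla\Phi=m/h$ and $\nabla m=\Gamma/h$. The choice of origin gives $m(0)=0$, and the Poincaré inequality gives $\Gamma\preceq I$. This proves (i). It also gives $0\le\Phi\le s/h$, which implies (ii) since $h\ge2$.

For (iii), fix $x$ and put $g(y)=|y-x|^2/2h$. Interpolate through the laws $p^\theta\propto e^{-\theta g}p$, $0\le\theta\le1$. Each satisfies the Poincaré inequality, and
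$$\frac d{d\theta}\mathbb E_\theta f=-\operatorname{Cov}_\theta(f,g).$$
In particular, $\mathbb E_\theta g$ is nonincreasing, so
$$\operatorname{Var}_\theta g\le\frac{\mathbb E_\theta|y-x|^2}{h^2}\le\frac{d+|x-\bar m|^2}{h^2}=:\nu(x)^2 .$$
For a unit vector $u$, let $f=u\cdot y-\mathbb E_\theta[u\cdot y]$. The Poincaré inequality gives $\operatorname{Var}_\theta f\le1$ and $\operatorname{Var}_\theta(f^2)\le4$. The $\theta$-derivatives of the mean and variance of $u\cdot y$ are $-\operatorname{Cov}_\theta(f,g)$ and $-\operatorname{Cov}_\theta(f^2,g)$. By Cauchy–Schwarz,
$$|m(x)-\bar m|\le\nu(x),\qquad\|\Gamma(x)-\Sigma\|\le2\nu(x).$$
At $x=0$, the first bound gives $|\bar m|^2\le d/(h^2-1)\le1$. Hence $\nu(x)^2\le C(1+s(x))/d$, which proves (iii).

For (iv), Jensen's inequality gives $A\ge\mu(\bar m)\ge e^{-s_0}$. For independent $y,y'\sim p$, the variable $g=|y-y'|^2/2h$ has mean $2s_0$. Its variance is at most $4d/h^2$ by the Poincaré inequality. Taylor's theorem gives
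$$\|\mu\|_{\mathcal H}^2=\mathbb Ee^{-g}\le e^{-2s_0}+\tfrac12\operatorname{Var}g.\qquad∎$$

### C.2. Proof of Proposition 3

Take $\eta=d^{-3}$, and let $G=(\lambda_nI-\Sigma)_+$, so that $0\preceq G\preceq I$. We may assume $\delta\le1$, since otherwise $P_\delta=0$. Note that
$$\delta^2\operatorname{tr}(P_\delta\hat\Sigma)\le\mathbb E_q|Gx|^2. \tag{8}$$

**A weighted bound.** Choose $\xi$ as in Lemma 8, with $\xi^\top\Sigma\xi\ge\lambda_n$. Since $\partial_\xi^2\mu\ge\mu\,\partial_\xi^2\log\mu$, that lemma gives
$$b^\top Lb\le\sum_ib_i^2\Big(\eta+\frac{\mu_i}h-\frac{\mu_i\,\xi^\top\Gamma_i\xi}{h^2}\Big). \tag{9}$$
Sum (9) over the coordinates of $(G^{1/2}x_i)_i$. By (4) and Lemma 9(i), the left side becomes
$$\sum_ix_i^\top G\Delta_i+\sum_i\mu_i\Big(\frac{x_i^\top Gx_i}h-\frac{x_i^\top G\bar\Gamma_ix_i}{h^2}\Big).$$
The terms of order $1/h$ cancel, leaving
$$\mathbb E_q\Big[\mu\,x^\top G\big((\xi^\top\Gamma\xi)I-\bar\Gamma\big)x\Big]\le h^2\eta\Big(\mathbb E_q|x|^2+\sqrt{d\,\mathbb E_q|x|^2}\Big).$$
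Now $G(\lambda_nI-\Sigma)=G^2$ and $0\le x^\top Gx\le|x||Gx|$. By Lemma 9(iii),
$$x^\top G\big((\xi^\top\Gamma\xi)I-\bar\Gamma\big)x\ge|Gx|^2-C\sqrt{s(1+s)}\,|Gx|\ge\tfrac12|Gx|^2-Cs(1+s).$$
The function $\mu\,s(1+s)$ is bounded, by Lemma 9(ii). Hence
$$\mathbb E_q[\mu\,|Gx|^2]\le C\big(1+\mathbb E_q|x|^2/d\big). \tag{10}$$

**Part (a).** Taking $b=e_i$ in (9) gives
$$\hat\mu_i-\frac1n\le\mu_i+h\eta. \tag{11}$$
Average over $i$, and use $h\eta\le1/n$. This yields $\|\hat\mu\|_{\mathcal H}^2\le\langle\hat\mu,\mu\rangle_{\mathcal H}+2/n$. Therefore
$$\|\hat\mu\|_{\mathcal H}^2\le\|\mu\|_{\mathcal H}^2+\frac4n\le e^{-2s_0}+\frac Cn. \tag{12}$$

Let $\bar x$ be the particle mean. Put $\rho_i=|x_i-\bar x|^2/2h$, whose average is $\bar\rho=d\bar v/2h$, and put $t_i=\rho_i+\bar\rho-2s_0$. Jensen's inequality gives $\hat\mu_i\ge e^{-\rho_i-\bar\rho}$. So (12) implies $\frac1n\sum_ie^{-t_i}\le1+C/n$. With $\beta(t)=e^{-t}-1+t\ge0$, we obtain
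$$0\le\frac1n\sum_i\beta(t_i)\le\frac Cn+\frac dh(\bar v-\bar\lambda). \tag{13}$$
This proves the first inequality in (a).

If $\bar v\ge2$, the second is immediate, because $\operatorname{tr}(P_\delta\hat\Sigma)/d\le\bar v\le2(\bar v-\bar\lambda)$.

Suppose that $\bar v<2$, so that $\bar\rho\le B$. Choose $i$ with $\rho_i\le\bar\rho$. Jensen's inequality over $j\ne i$ gives
$$\hat\mu_i-\frac1n\ge\frac{n-1}n\exp\Big(-\frac n{n-1}(\rho_i+\bar\rho)\Big)\ge\tfrac12e^{-4B}.$$
By (11), $\mu_i\ge c$, and so $s_i\le C$ by Lemma 9(ii). It follows that $|\bar x|^2\le Cd$ and $\mathbb E_q|x|^2\le Cd$. The right side of (10) is therefore at most $C$.

Now consider any particle $j$. If $t_j\le2$, then $s_j\le C$, so $\mu_j\ge Aw_j\ge c$. If $t_j>2$, then $|x_j|^2\le Cd(1+\rho_j)\le Cd\,\beta(t_j)$. In either case,
$$|Gx_j|^2\le C\mu_j|Gx_j|^2+Cd\,\beta(t_j).$$
Average this inequality and apply (10), (13) and (8). Since $n\le d$, part (a) follows.

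**Part (b).** If $\max_is_i\le C$, then every $\mu_i\ge c$, and (8) and (10) give the bound. This settles configurations within $\sqrt{Bd}$ of $\bar m$. It remains to prove $\max_is_i\le C$ at a global minimizer when $n\ge d/B$ and $\lambda_n\ge1/B$.

Summing (4) over $i$ gives $\mathbb E_q[\mu\,(x-m(x))]=0$. By Lemma 9(i) and (ii),
$$|\mu\,(x-m(x))-Awx|\le\mu\,(1+s)|x|/h\le C/\sqrt d.$$
Hence $|\mathbb E_q[wx]|\le C/\sqrt d$.

Fix $i$, and define
$$W=\frac1n\sum_{j\ne i}w_j,\qquad g=\frac1n\sum_{j\ne i}w_jx_j,\qquad \theta=(A-W)_++\frac1h .$$
Since $w_i|x_i|\le C\sqrt d$ and $n\ge d/B$, we have $|g|\le C/\sqrt d$. By (12) and Lemma 9(iv), there is a constant $C_1$ such that
$$W\le\hat\mu(0)\le\|\hat\mu\|_{\mathcal H}\le A+C_1/h .$$

Global minimality means that $x_i$ maximizes
$$f(x)=\mu(x)-\frac1n\sum_{j\ne i}k(x,x_j).$$
The inequality $e^t\ge1+t$ and Lemma 9(ii) give, for every $x$,
$$f(x)\le(\mu-Aw)+w\,(A-W-g\cdot x/h)\le C(1+s)e^{-s/2}\theta. \tag{14}$$

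For a lower bound on $\max f$, choose a unit vector $\xi'$ in the span of the top $n$ eigenvectors that is orthogonal to all $x_j$ with $j\ne i$. Put
$$S=2Be^{B/2}(C_1+1),\qquad x'=\sqrt{2hS}\,\xi'.$$
For large $d$, Lemma 9(i) and (iii) give $\Phi(x')\ge S/(2Bh)$. Since $k(x',x_j)=e^{-S}w_j$ for $j\ne i$,
$$f(x')=e^{-S}\big(Ae^{\Phi(x')}-W\big)\ge e^{-S}\Big(A-W+\frac{C_1+1}h\Big)\ge e^{-S}\theta .$$
Comparing with (14) at $x_i$ yields $(1+s_i)e^{-s_i/2}\ge c$. Hence $s_i\le C$. ∎

### C.3. Proof of Proposition 4

Put
$$\zeta=\varepsilon\sqrt d+\frac dn+\frac{\log^2d}{\sqrt d}.$$
Since $\Sigma\preceq I$, we may assume that $\zeta$ is smaller than a suitable constant. In particular, $\varepsilon\le d^{-1/2}$. Fix a unit vector $u$. We may also assume that $v:=u^\top\hat\Sigma u\le1$.

Let $\psi=\hat\mu-\mu$, so that $|\psi|\le\varepsilon$ and $\nabla\psi(x_i)=-\Delta_i$. Define
$$R=3\log d,\qquad \omega=s\,\mathbf 1\{s\le R\},\qquad \tau=\mathbb E_q[\omega w].$$
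We have $M=A\Gamma(0)$ and $\tau\ge\operatorname{tr}\hat M/2h-Cd^{-2}$. Equation (3), Lemma 9 and $\bar\lambda\ge1/B$ then give $\tau\ge c$.

**Step 1: radial balance.** We show that
$$h\,\mathbb E_q[\omega\,(\psi-1/n)]\ge-C\zeta. \tag{15}$$
Let $t_{ij}=x_i\cdot x_j/h$. Expanding $x_i\cdot\nabla\psi(x_i)$ and separating the term $j=i$ gives
$$2s_i\Big(\psi_i-\frac1n\Big)=\frac1n\sum_{j\ne i}k_{ij}t_{ij}-\frac{\mu_i\,x_i^\top\bar\Gamma_ix_i}{h^2}+x_i\cdot\Delta_i .$$
Sum over the particles with $s_i\le R$, and divide by $n$. We bound the three resulting terms in turn.

For the first, $te^t\ge t+t^2+t^3/2$ for all real $t$. Hence
$$k_{ij}t_{ij}\ge Q_{ij}:=w_iw_j\big(t_{ij}+t_{ij}^2+t_{ij}^3/2\big).$$
Since $|t_{ij}|\le2\sqrt{s_is_j}$, we have $|Q_{ij}|\le C$ always, and $|Q_{ij}|\le Cd^{-2}$ when $s_i>R$. Restoring the diagonal and the omitted rows therefore costs at most $C/n+Cd^{-2}$. The matrices $(t_{ij})$ and $(t_{ij}^3)$ are positive semidefinite. So the first term is at least
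$$\|\hat M\|_F^2/h^2-C/n-Cd^{-2}.$$

The subtracted term has nonnegative summands, so we may restore its omitted rows. By Lemma 9(ii) and (iii), uniformly in $x$,
$$|\mu\,x^\top\bar\Gamma x-w\,x^\top Mx|\le\mu|x|^2\Big(\frac sh+C\sqrt{\frac{1+s}d}\Big)\le C\sqrt d .$$
This term is thus at most $\langle\hat M,M\rangle/h^2+Cd^{-3/2}$.

The third term has absolute value at most $\eta\sqrt{2hRd}\le Cd^{-3/2}$.

Finally, by (3) and $\|M\|_F\le\sqrt d$,
$$\|\hat M\|_F^2-\langle\hat M,M\rangle\ge\langle M,\hat M-M\rangle\ge-\sqrt{2d}\,h\varepsilon .$$
These bounds together prove (15).

**Step 2: stability of one particle.** Moving only $x_i$ in direction $u$ gives
$$\partial_u^2\psi(x_i)+\frac1{nh}\ge-\eta.$$
Let $\phi(y)=u\cdot(y-\bar x)$, so that $\mathbb E_q\phi^2=v$. Expanding $\phi(y)=\phi_i+u\cdot(y-x_i)$ gives
$$\begin{aligned}\int k(x_i,y)\phi(y)^2\,(q-p)(dy)&=h^2\partial_u^2\psi(x_i)+h\psi_i-2h\phi_i\,u\cdot\Delta_i+\phi_i^2\psi_i\\&\ge h(\psi_i-1/n)-h^2\eta-2h|\phi_i||\Delta_i|-\varepsilon\phi_i^2 .\end{aligned}$$
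Multiply by $\omega_i\in[0,R]$ and average. The last three terms cost at most $R(h^2\eta+2h\eta\sqrt d+\varepsilon)\le C\zeta$. With $F=\frac1n\sum_i\omega_ik(x_i,\cdot)$, equation (15) gives
$$\mathbb E_q[F\phi^2]\ge\mathbb E_p[F\phi^2]-C\zeta. \tag{16}$$

**Step 3: removing the weight $F$.** Since $\mathbb E_{p_x}\phi^2\ge u^\top\Gamma(x)u$, Lemma 9 gives
$$\mathbb E_p[F\phi^2]\ge A\,\mathbb E_q[\omega w\,u^\top\Gamma u]\ge A\tau\,u^\top\Sigma u-Cd^{-1/2}. \tag{17}$$

On the other side, $\mathbb E_q[F\phi^2]\le v\|F\|_{\mathcal H}$. Write $e^t=1+t+(e^t-1-t)$, where the last term is nonnegative. Then
$$\|F\|_{\mathcal H}^2\le\tau^2+\frac{|\mathbb E_q[\omega wx]|^2}h+R^2\big(\|\hat\mu\|_{\mathcal H}^2-\hat\mu(0)^2\big).$$
By Cauchy–Schwarz and (3),
$$|\mathbb E_q[\omega wx]|^2\le\mathbb E_q[\omega^2w]\,\|\hat M\|\le C(1+h\varepsilon).$$
By Lemma 9(iv),
$$\|\hat\mu\|_{\mathcal H}^2-\hat\mu(0)^2\le(\|\mu\|_{\mathcal H}+\varepsilon)^2-(A-\varepsilon)^2\le C(\varepsilon+1/d).$$
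Thus $\|F\|_{\mathcal H}^2\le\tau^2+CR^2/\sqrt d$. Since $\tau\ge c$, this gives $\|F\|_{\mathcal H}\le\tau+C\zeta$.

Combining with (16) and (17),
$$v\,(\tau+C\zeta)\ge A\tau\,u^\top\Sigma u-C\zeta .$$
Because $v\le1$, $\tau\ge c$ and $A\ge e^{-s_0}$, we conclude that $v\ge e^{-s_0}u^\top\Sigma u-C\zeta$. The unit vector $u$ was arbitrary. ∎
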